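# Wasserstein–Fisher–Rao descent from the data misses the NPMLE and attains the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein–Fisher–Rao descent is designed to compute the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture. In practice it starts from particles resampled from the data. We ask what it computes when the data are a sample of size $N$ from a finite Gaussian mixture on the line.

For every such mixture, every diverging particle count and all small step sizes, the iterates stay away from the NPMLE with probability tending to one. Transport sweeps every particle into an interval whose length is bounded in probability, and sampling noise then keeps the particles there forever. This failure improves the estimate. The iterates attain Hellinger error $O_P(N^{-1/2})$ without early stopping, a support constraint or knowledge of the number of components. The error of the NPMLE is larger by a factor of at least order $(\log N)^{1/4}$.

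The main tool is a one-sided bound on the particle velocity, obtained by counting zeros directly for the empirical likelihood.

## 1. Introduction

An algorithm that fails to maximize a likelihood still defines an estimator. We study this estimator for the Wasserstein–Fisher–Rao (WFR) descent of Yan, Wang and Rigollet (2024).

Let $\phi$ be the standard normal density and let $P_N$ be the empirical measure of $X_1,\dots,X_N\in\mathbb R$. For a probability measure $\rho$, put
$$f_\rho=\rho*\phi,\qquad L(\rho)=-P_N\log f_\rho,\qquad g_\rho(x)=P_N\big[\phi(x-\cdot)/f_\rho\big].$$
The NPMLE $\widehat\rho$ minimizes $L$, and $L^*=L(\widehat\rho)$. WFR descent with step size $\eta$ is the iteration
$$T_n=\mathrm{id}+\eta g_{\rho_n}',\qquad \widetilde\rho_n=(T_n)_\#\rho_n,\qquad \rho_{n+1}=(1-\eta+\eta g_{\widetilde\rho_n})\,\widetilde\rho_n.\tag{1.1}$$
Algorithm 1 of Yan, Wang and Rigollet takes $\rho_0$ to be the empirical measure of $m$ draws from $P_N$. They conjectured that a large enough $m$ would give convergence guarantees.

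Wang et al. (2026) prove that, for $\eta$ at most an explicit threshold $\eta_0$, the iterates always converge to a stationary measure. The limit is the NPMLE when $\rho_0$ has full support. They also show that resampling can fail on three observations near a special equilateral triangle. That example leaves room for the conjecture in two natural settings: on the line, and for data that come from the model.

We show that the conjecture fails in both settings at once. For a sample from any finite mixture on the line, failure has probability tending to one. We also show that the algorithm is more accurate than the estimator it was meant to compute.

The mechanism has two stages. While the bulk of $\rho_n$ contracts onto the true atoms, the fitted density is slightly too dispersed. This pulls every outer particle inward, however small its weight. At time $t=\eta n$ the accumulated pull is at least of order $\log t$. The data range has length of order $\sqrt{\log N}$, so the tails are empty by time $N^{o(1)}$.

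Sampling noise takes over much later. It creates intervals on which the velocity points inward, and no particle crosses them. The NPMLE fits noise beyond these intervals, and the algorithm never does.

### 1.1. Related work and attribution

Wang et al. (2026) is the closest work. We use their form of the transport estimate of Yan, Wang and Rigollet. We also follow them in bounding the length of the trajectory through a gradient inequality. Their constants depend on the data, so we prove a different inequality that is uniform in $N$.

Hartigan (1985) showed that the mixture likelihood ratio diverges under a single Gaussian when the means are unbounded. Our lower bound for the NPMLE is a quantitative form of his argument with nearly independent scores. At a finite mixture, Saha and Guntuboyina (2020) give the parametric rate for the NPMLE up to logarithms.

When the means are constrained to a known compact set, Zhang and Volgushev (2026) remove the logarithms and show that the likelihood ratio is tight. This extends Azaïs, Gassiat and Mercadier (2009). Our inequality (7.2) is a version of their result. What is new here is that the dynamics impose the constraint. Han, Shen and Wu (2026) count the atoms of the constrained NPMLE by showing that empirical fluctuations dominate the score at large radius. Our barrier rests on a similar comparison.

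Zero counting for mixtures is classical (Karlin, 1968; Lindsay and Roeder, 1993). Balanov and Bendory (2026) use it to classify the stationary points of the univariate population likelihood and to prove global convergence of population EM. Step 3 in the proof of our Proposition 5.1 is their Proposition 3.1, extended to arbitrary mixing measures.

Xu, Fazel and Du (2024) and Zhou et al. (2025) prove convergence of overparameterized gradient EM for a single Gaussian and for well-separated mixtures. Dwivedi et al. (2020) find the time scale $\sqrt N$ for a symmetric two-component fit. We know of no earlier result that follows (1.1) for all time on a random sample.

Section 2 states the results. Section 3 collects sample estimates, and Section 4 proves the velocity bound. Section 5 shows that the iterates approach the truth, and Section 6 shows that the tails empty. Section 7 builds the barrier and completes the proofs. Section 8 discusses initialization and the limits of the results.

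## 2. Main results

Fix $\rho_*=\sum_{j=1}^k\pi_j\delta_{\theta_j}$, with $k\ge1$, positive weights and $\theta_1<\dots<\theta_k$. Let $X_1,\dots,X_N$ be independent with law $P$ and density $f_*=f_{\rho_*}$. Write
$$I=[\min_iX_i,\max_iX_i],\qquad H(\rho)^2=\int\big(\sqrt{f_\rho}-\sqrt{f_*}\big)^2 .$$
The step size and initial measure may depend on $N$, on the data and on additional randomness. We assume the following.

**(A1)** $0<\eta\le\exp\{-(\log N)^{2/3}\}$.

**(A2)** $\operatorname{supp}\rho_0\subset I$, and $d_{\rm BL}(\rho_0,p_0\,dx)\to0$ in probability for a fixed bounded, continuous, strictly positive density $p_0$.

Here $d_{\rm BL}$ is the bounded-Lipschitz distance. Resampling satisfies (A2), with $p_0=f_*$, whenever $m=m_N\to\infty$, at any rate. So does $\rho_0=P_N$, which corresponds to $m=\infty$. The threshold of Wang et al. satisfies $\eta_0\le Ce^{-|I|^2}$. Hence (A1) covers their whole range $(0,\eta_0]$ with probability tending to one.

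**Theorem 2.1 (Failure on typical data).** *Assume (A1) and (A2). There is $c=c(\rho_*)>0$ such that, with probability tending to one,*
$$\inf_{n\ge0}L(\rho_n)-L^*\ge c\,\frac{\sqrt{\log N}}N .$$
*Moreover, $\limsup_{n\to\infty}H(\rho_n)/H(\widehat\rho)=O_P\big((\log N)^{-1/4}\big)$.*

This follows at once from the next two results.

**Theorem 2.2 (Confinement and the parametric rate).** *Assume (A1) and (A2). For every $\varepsilon>0$ there is a constant $C$ such that, for all large $N$, the following hold with probability at least $1-\varepsilon$:*

*(i) $\operatorname{supp}\rho_n\subset[-C,C]$ whenever $\eta n\ge\exp(C\sqrt{\log N})$;*

*(ii) $H(\rho_n)\le C\{(1+\eta n)^{-1}+N^{-1/2}\}$ for every $n\ge0$;*

*(iii) $L(\rho_n)\ge L(\rho_*)-C/N$ for every $n\ge0$.*

No separation of the true atoms is assumed. With the largest step allowed by (A1), the parametric rate is reached in $N^{1/2+o(1)}$ iterations and is never lost.

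**Proposition 2.3 (The NPMLE overfits).** *There is $c=c(\rho_*)>0$ such that, with probability tending to one, both $L(\rho_*)-L^*$ and $H(\widehat\rho)^2$ are at least $c\sqrt{\log N}/N$.*

For standard normal data we can identify the limit on half of the samples.

**Proposition 2.4 (Collapse to the sample mean).** *Let $\rho_*=\delta_0$. Assume (A2) and $0<\eta\le\eta_0$, and let $\rho_\infty$ be the limit of the iterates. Then*
$$\mathbb P\Big\{N^{-1}\textstyle\sum_iX_i^2<1\ \text{ and }\ \rho_\infty\ne\delta_{\bar X}\Big\}\to0 .$$
*In particular, $\rho_\infty$ is the point mass at the sample mean with probability at least $1/2-o(1)$.*

## 3. Sample estimates and the two substeps

Fix $\varepsilon>0$. Constants $c,C$ may depend on $\varepsilon$, but not on $N$ or $n$. All statements are for large $N$, and $o(1)$ denotes a deterministic sequence. Put $\Theta=\{\theta_1,\dots,\theta_k\}$, $g_*=g_{\rho_*}$ and
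$$R=\sqrt{2\log N},\qquad \Delta(\rho)=L(\rho)-L(\rho_*),\qquad h(\rho)=H(\rho)+N^{-1/2}.$$
With $r_\rho=f_*/f_\rho$ and $\Lambda=P_N/f_*$,
$$g_\rho(x)=\int\phi(x-y)\,r_\rho(y)\,\Lambda(dy).$$
The mean of $\Lambda$ is Lebesgue measure, so the population score is $\bar g_\rho=\phi*r_\rho$. We omit $\rho$ when it is clear.

### 3.1. The sample up to its extremes

**Lemma 3.1.** *With probability at least $1-\varepsilon$, the observations are distinct, $[-R/2,R/2]\subset I\subset[\theta_1-R,\theta_k+R]$, $d_{\rm BL}(\rho_0,p_0\,dx)=o(1)$, and:*

*(a) $|(P_N-P)u|\le CN^{-1/2}\sup_ye^{-y^2/8}|u'(y)|$ for every $C^1$ function $u$;*

*(b) $\Lambda(J)=|J|+o(1)$ uniformly over intervals $J\subset I$ with $|J|\le1$;*

*(c) $g_*'\le e^{-R^{1.1}}$ on $I\cap[\theta_k,\infty)$, and $g_*'\ge-e^{-R^{1.1}}$ on $I\cap(-\infty,\theta_1]$;*

*(d) $H(\rho)^2\le\Delta(\rho)+N^{-0.9}$ for every probability measure $\rho$.*

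*Proof.* Let $G$ be the distribution function of $P_N-P$. Then $\mathbb E|G(y)|\le C\sqrt{f_*(y)/N}$. Markov's inequality bounds $\int|G|e^{y^2/8}dy$ by $CN^{-1/2}$, and integration by parts gives (a).

For (b) and (c), translate so that $\theta_k=0$. Let $a=R^{-3/4}$ and $I_0=[\theta_1-R+a,R-a]$. Gaussian tail estimates give $I_0\subset I\subset[\theta_1-R,R]$ with probability tending to one. By Markov's inequality we may also assume that $\Lambda(I\setminus I_0)\le R^{-2/3}$. Likewise, we may assume that the integral of $|G|/\sqrt{f_*}$ over $I_0$, and its two endpoint values, are at most $R^2N^{-1/2}$. Integration by parts then gives
$$\Big|\int_{I_0}u\,(d\Lambda-dy)\Big|\le CR^3\sup_{I_0}\frac{|u|+|u'|}{\sqrt{Nf_*}}.\tag{3.1}$$
At $y=R-z$ with $a\le z\le R$, we have $(Nf_*)^{-1/2}\le Ce^{-Rz/4}$. The left end is similar, so $(Nf_*)^{-1/2}\le Ce^{-Ra/4}$ on $I_0$. Approximating indicators by functions of slope $R$ proves (b).

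For (c), let $x=R-s\in[0,R]$ and $u(y)=(y-x)\phi(y-x)$, so that $g_*'(x)=\int u\,d\Lambda$. We have $\int_{I_0}u\,dy\le e^{-R^2/4}-\phi(s-a)$. Points $y\le0$ contribute at most $e^{-R^2/9}$ to the right side of (3.1), as one sees by splitting at $-R/2$. Also $u<0$ on the left part of $I\setminus I_0$. Hence
$$g_*'(x)\le-\phi(s-a)+2e^{-R^2/9}+CR^5\sup_{z\ge a}e^{-Rz/4}\phi(s-z)+R^{-2/3}s\sup_{0\le z\le a}\phi(s-z).$$
If $s\le R^{0.6}$, use $\phi(s-z)\le\phi(s)e^{sz}$. The three positive terms are $o(\phi(s))$ and $\phi(s-a)\sim\phi(s)$, so $g_*'(x)<0$. If $s>R^{0.6}$, splitting at $z=s/2$ bounds both suprema by $e^{-R^{1.2}/8}$. This proves (c) on the right, and the left is symmetric.

For (d), note that the first 200 derivatives of all $f_\rho$ are uniformly bounded. So these densities have an $N^{-10}$-net $\mathcal N$, in the supremum norm on $[-2R,2R]$, with $\log|\mathcal N|\le CRN^{0.05}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $f\in\mathcal N$, put $f^+=(f+N^{-10})\mathbf 1_{[-2R,2R]}$. By Markov's inequality and a union bound, with probability at least $1-1/N$,
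$$\prod_i\sqrt{f^+(X_i)/f_*(X_i)}\le N|\mathcal N|\Big(\int\sqrt{f^+f_*}\Big)^N\qquad(f\in\mathcal N).$$
If $f$ approximates $f_\rho$, the left side is at least $e^{-N\Delta/2}$ and the integral is at most $1-H^2/2+CN^{-5}$. Taking logarithms proves (d). ∎

From now on we work on this event. By (a) and (c),
$$g_*\le1+2Re^{-R^{1.1}}\quad\text{on }I.\tag{3.2}$$

### 3.2. Sublevel and descent estimates

**Lemma 3.2.** *There is $B$ such that every $\rho$ with $L(\rho)\le L(\rho_0)$ lies in the set $\mathcal C$ of subprobability measures with $\rho([-B,B])\ge1/B$. For $\rho\in\mathcal C$,*
$$|f_\rho'/f_\rho|\le C(1+|y|),\qquad r+|r'|\le Ce^{C|y|},\qquad \max_{i\le2}\|g^{(i)}\|_\infty\le C\sup_Ir\le e^{CR}.$$
*On each compact subset of $\mathbb C$, $|g-\bar g|\le CN^{-1/2}$ and $|g-1|\le Ch$.*

*Proof.* We have $P_Ny^2\le C$ and $\rho_0([-1,1])\ge c$, so $L(\rho_0)\le C$. Since $f_\rho<1$, the bound $L(\rho)\le C$ forces $f_\rho\ge e^{-2C}$ at half of the observations. One of these lies in a fixed compact set, which gives $B$.

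For $\rho\in\mathcal C$ we have $f_\rho(y)\ge\phi(|y|+B)/B$. Jensen's inequality gives $(f_\rho'/f_\rho)^2\le2\log(\phi(0)/f_\rho)$. These facts and Lemma 3.1(b) give the displayed bounds. The bound on $g-\bar g$ is Lemma 3.1(a). Finally, Cauchy–Schwarz gives
$$|\bar g(x)-1|^2\le2H^2\int|\phi(x-y)|^2\,\frac{1+r}{f_\rho}\,dy\le CH^2.\qquad∎$$

Cauchy's estimates extend the last two bounds to derivatives. Define
$$\mathcal D(\rho)=\int\{g'^2+(g-1)^2\}\,d\rho,\qquad E_n=\int g_{\rho_n}'^2\,d\rho_n+\int(g_{\widetilde\rho_n}-1)^2\,d\widetilde\rho_n .$$

**Lemma 3.3.** *Each $T_n$ is increasing, maps $I$ into $I$, and moves points by $o(1)$. Both substeps decrease $L$, and*
$$L(\rho_n)-L(\rho_{n+1})\ge\tfrac12\eta E_n,\qquad \mathcal D(\rho_n)\le3E_n,\qquad \sup_I|g_{\widetilde\rho_n}\circ T_n-g_{\rho_n}|=o(1).$$

*Proof.* By (A1), $\eta e^{CR}\to0$ for every $C$. We argue by induction and write $\rho,g,\widetilde g$ for $\rho_n,g_{\rho_n},g_{\widetilde\rho_n}$. Lemma 3.2 shows that $\eta g$, $\eta g'$ and $\eta g''$ are $o(1)$. In particular, $T_n(x)$ is a convex combination of $x$ and the observations.

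Jensen's inequality gives (Wang et al., 2026, Supplement, Appendix A.2)
$$L(\widetilde\rho_n)-L(\rho)\le-\eta\int g'^2\,d\rho+\tfrac12\eta^2\int g\,g'^2\,d\rho\le-\tfrac12\eta\int g'^2\,d\rho .$$
For the reaction, use Jensen's inequality, $\int\widetilde g\,d\widetilde\rho_n=1$, and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$:
$$L(\rho_{n+1})-L(\widetilde\rho_n)\le-\int\widetilde g\log\{1+\eta(\widetilde g-1)\}\,d\widetilde\rho_n\le-\tfrac12\eta\int(\widetilde g-1)^2\,d\widetilde\rho_n .$$

For $y,z\in I$, the ratio $\phi(y-T_nz)/\phi(y-z)$ is $1+O(R\eta|g'(z)|)$. Hence
$$|\widetilde g(x)-g(x)|\le CR\eta\int\kappa(x,z)|g'(z)|\,\rho(dz),\qquad\kappa(x,z)=P_N\big[\phi(x-\cdot)\phi(z-\cdot)/f_\rho^2\big].$$
The kernel $\kappa$ is symmetric and $\int\kappa(x,z)\rho(dz)=g(x)\le e^{CR}$. By Schur's test, its operator norm on $L^2(\rho)$ is at most $e^{CR}$. Also $|\widetilde g\circ T_n-\widetilde g|\le e^{CR}\eta|g'|$. Thus $\widetilde g\circ T_n-g$ is uniformly $o(1)$, and its $L^2(\rho)$ norm is $o(1)\sqrt{E_n}$. The remaining claims follow. ∎

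### 3.3. Moments near the true measure

**Lemma 3.4.** *Let $d(z)=\min\{\operatorname{dist}(z,\Theta),1\}$. Every probability measure satisfies $\int d^2\,d\rho\le CH$. If $|u|\le1$, and $|u'|,|u''|\le1$ within distance $\delta$ of $\Theta$, then $|\int u\,d(\rho-\rho_*)|\le C_\delta H$. Moreover,*
$$f_\rho(y)\ge f_*(y)\{1-CH(1+|y|)\}.\tag{3.3}$$
*For fixed $b$ with $\Theta\subset(-b,b)$, the function $u=f_{\rho|_{[-b,b]}}/f_*-1$ satisfies*
$$|u|+|u'|\le C_bHe^{C_b|y|}.\tag{3.4}$$

*Proof.* If $\psi=\phi*\psi_0$ with $\psi_0$ bounded, then $|\int\psi\,d(\rho-\rho_*)|\le2\|\psi_0\|_\infty H$. This covers constants, and polynomials times $e^{-a(z-z_0)^2}$ with $0<a\le1/4$. So it covers $\prod_j\{1-e^{-(z-\theta_j)^2/(4k)}\}$, which is comparable to $d^2$. For a general $u$, subtract a polynomial times $e^{-z^2/4}$ that matches $u$ and $u'$ on $\Theta$. The remainder is at most $C_\delta d^2$.

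For (3.3), integrate
$$\phi(y-z)\ge\phi(y-\theta_j)\{1+(z-\theta_j)(y-\theta_j)-(z-\theta_j)^2/2\}$$
over disjoint neighborhoods of the $\theta_j$. For (3.4), apply the general bound to $z\mapsto\mathbf 1_{[-b,b]}(z)\phi(y-z)/f_*(y)$ and to its derivative in $y$. ∎

## 4. An inward velocity bound by zero counting

We count real zeros with multiplicity. We use the variation-diminishing property in the following form (Karlin, 1968, Chapter 5). If a nonzero signed measure changes sign $s$ times and its Laplace transform converges everywhere, then that transform has at most $s$ zeros. The same holds for its convolution with $\phi$.

**Lemma 4.1.** *Let $z_1<\dots<z_j$, let $\rho$ be a probability measure not supported on these points, and put*
$$F(y)=f_\rho(y)-\sum_{i=1}^j(\alpha_i+\beta_iy)\phi(y-z_i).$$
*Let $\nu$ be a positive measure with more than $2j$ support points, and suppose that $U(x)=\int\phi(x-y)F(y)\,\nu(dy)$ converges absolutely for all $x$. Then $U$ has at most $2j$ zeros. If it has exactly $2j$, then so does $F$, and $U>0$ to the right of its largest zero.*

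*Proof.* We have
$$\prod_i(\partial-z_i)^2\,\frac F\phi(y)=\int\prod_i(z-z_i)^2e^{zy-z^2/2}\rho(dz)>0 .$$
By Rolle's theorem each factor removes at most one zero, so $F$ has at most $2j$ zeros. Variation diminishing gives the same bound for $U$.

If $U$ has $2j$ zeros, then $F\nu$ has $2j$ sign changes, and each factor removes exactly one zero. All new zeros are then those supplied by Rolle's theorem, so each factor preserves the sign to the right of the largest zero. The last sign of $F\nu$ is therefore positive, and $U(x)>0$ for large $x$. ∎

Write $\operatorname{jet}u=(u(\theta_j),u'(\theta_j))_{j\le k}$ and
$$\xi=|\operatorname{jet}(g-g_*)|,\qquad \mu(x)=\int(y-x)^2\phi(y-x)\,r(y)\,\Lambda(dy)=g(x)+g''(x).$$
The quantity $\xi$ will have a small time integral. The next result provides a quantity $q$ that both pulls the outer particles inward and controls the score on a fixed interval.

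**Proposition 4.2 (Inward velocity).** *There is $A$ with $\Theta\subset(-A/2,A/2)$ for which the following holds. Let $\rho\in\mathcal C$ be a probability measure, not supported on $\Theta$, with $h\le c$. Then there is $q\in[0,Ch]$ such that*
$$g'(x)\le2\{g_*'(x)+C\xi\mu(x)\}_+-c\,q\,\mu(x)\qquad(A\le x\le c/h),\tag{4.1}$$
$$\sup_{[A/2,A]}|g-1|\le C(q+\xi+N^{-1/2}).\tag{4.2}$$
*The reflected statements hold on the left, with their own $q$. If $\rho_*=\delta_0$, any $A>0$ may be used.*

*Proof.* Let $\mathcal S$ be the span of the $2k$ functions $\phi(y-\theta_j)/f_*$ and $(y-\theta_j)\phi(y-\theta_j)/f_*$, with a fixed norm. It contains the constants, and $\|s'\|_\infty\le C\|s\|$ for $s\in\mathcal S$. Define
$$Ks(x)=\int\phi(x-y)\,r(y)s(y)\,\Lambda(dy),\qquad\text{so that }K1=g.$$
As in Lemma 3.2, $|Ks-\phi*s|\le Ch\|s\|$ on compact subsets of $\mathbb C$. The matrix of $s\mapsto\operatorname{jet}(\phi*s)$ is the Gram matrix of our basis in $L^2(P)$. So $\operatorname{jet}\circ K$ has a bounded inverse when $h$ is small.

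Choose $w\in\mathcal S$ with $\operatorname{jet}Kw=\operatorname{jet}(g-g_*)$. Then $\|w\|\le C\xi\le Ch$. Choose $v\in\mathcal S$ so that $V=Kv$ vanishes on $\Theta$, with $V'(\theta_1)=1$ and $V'(\theta_j)=0$ for $j\ge2$. Define $v_*$ in the same way, with $\phi*s$ in place of $Ks$. Then $\|v-v_*\|\le Ch$.

*The shape of $v$.* The exponential polynomial $f_*v/\phi$ has at most $2k-1$ zeros. Hence $V$ has only its $2k-1$ prescribed zeros. It is negative on $(-\infty,\theta_1)$ and positive on $(\theta_k,\infty)$.

The same holds for $\phi*v_*$. Since $v_*$ must have $2k-1$ zeros, none of its coefficients on the functions $(y-\theta_j)\phi(y-\theta_j)/f_*$ vanishes. So $v_*'$ has nonzero limits at $\pm\infty$, and the signs of $\phi*v_*$ make both limits positive. As $v_*'$ is bounded, its average over any interval with an endpoint in $[A,\infty)$ is bounded below by a positive constant once $A$ is large. For small $h$ we obtain
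$$v(x)\ge0,\qquad (y-x)\{v(y)-v(x)\}\ge c(y-x)^2\qquad(x\ge A,\ y\in\mathbb R).\tag{4.3}$$
If $\rho_*=\delta_0$, then $v_*(y)=y$, and (4.3) holds for any $A>0$.

*Placing the last zero.* Lemma 4.1, with $\nu=\Lambda/f_\rho$, applies to
$$U_\lambda=g_*-K(1-w+\lambda v)=U_0-\lambda V .$$
Since $\operatorname{jet}U_0=0$, it gives $U_0>0$ on $(\theta_k,\infty)$. For $x>\theta_k$, put $q(x)=U_0(x)/V(x)>0$. The function $U_{q(x)}$ has $2k-1$ zeros on $\Theta$ and one more at $x$. By the lemma, the zero at $x$ is simple and
$$U_0'(x)-q(x)V'(x)>0 .$$
This shows first that $q(\cdot)$ is increasing. With $\ell=q(x)v-w$, it also reads
$$\{1+\ell(x)\}\,g'(x)\le g_*'(x)-\int(y-x)\{\ell(y)-\ell(x)\}\,\phi(y-x)\,r(y)\,\Lambda(dy).\tag{4.4}$$

*Conclusion.* Set $q=q(A)$. Since $U_0(A)\le Ch$ and $V(A)\ge c$, we have $q\le Ch$. Let $A\le x\le c/h$. By (4.3), the right side of (4.4) is at most $g_*'(x)+C\xi\mu(x)-cq(x)\mu(x)$. Also
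$$\tfrac12\le1+\ell(x)\le2+C(1+x)q(x).$$
Since $q(x)\ge q$ and $(1+x)q\le C$, we get $q(x)/\{1+\ell(x)\}\ge cq$. This proves (4.1).

On $[A/2,A]$ we have $g=g_*+Kw-q(\cdot)V$ and $0\le q(\cdot)\le q$. This proves (4.2). ∎

The maps $T_n$ are injective and the weights stay positive. Hence no iterate is supported on $\Theta$.

## 5. Approach to the true mixing measure

### 5.1. Entry in bounded time

**Proposition 5.1.** *For every $\delta>0$ there are constants $t_*$ and $C_*$ such that $n_0=\lceil t_*/\eta\rceil$ satisfies $\Delta(\rho_{n_0})\le\delta$ and*
$$\rho_{n_0}(J)\le C_*|J|+o(1)\quad\text{for all intervals }J.\tag{5.1}$$

*Proof. Step 1: bounded times.* We claim that $\sup_{\mathbb R}r$ is bounded along both substeps on each bounded range of $\eta n$, uniformly in $N$. Suppose this holds up to time $t$. Then $g,g',g''$ are bounded up to that time. So
$$\rho_n=(\Phi_n)_\#(W_n\rho_0),$$
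where $\Phi_n-\mathrm{id}$, $\log\Phi_n'$, $\log W_n$ and $W_n'$ are bounded by constants depending on $t$. Since $p_0>0$, the intervals $[\theta_1-2,\theta_1-1]$ and $[\theta_k+1,\theta_k+2]$ have mass at least $c(t)$ at time $t$.

By Lemma 3.2, speeds on $[\theta_1-3,\theta_k+3]$ are bounded independently of $t$. Each step multiplies weights by at least $1-\eta$. So, for a further time that does not depend on $t$, both $[\theta_1-3,\theta_1]$ and $[\theta_k,\theta_k+3]$ keep mass at least $c(t)/2$. This bounds $r$ on $\mathbb R$ and proves the claim by induction. Since $p_0$ is bounded, the representation also gives (5.1) for any $t_*$.

*Step 2: a population trajectory.* Suppose that no $t_*$ works. Then there are outcomes in our event, with $N\to\infty$, on which $\Delta>\delta$ up to times tending to infinity. By Arzelà–Ascoli, along a subsequence $(\Phi_n,W_n)$ converges locally uniformly as a function of $(\eta n,x)$. By Lemma 3.2, the limit satisfies
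$$\sigma_t=(\Phi_t)_\#(W_tp_0\,dx),\qquad\partial_t\Phi_t=\bar g_{\sigma_t}'(\Phi_t),\qquad\partial_t\log W_t=\bar g_{\sigma_t}(\Phi_t)-1 .$$
Each $\sigma_t$ has a bounded density $p_t$, and
$$\partial_t\log p_t(\Phi_t)=(\bar g_{\sigma_t}-1-\bar g_{\sigma_t}'')(\Phi_t).\tag{5.2}$$

Let $\bar{\mathcal D}$ be the dissipation formed with $\bar g$. Lemma 3.3 and Fatou's lemma give $\int_0^\infty\bar{\mathcal D}(\sigma_t)\,dt<\infty$. The speed of $\sigma_t$ in $d_{\rm BL}$ is at most $(2\bar{\mathcal D})^{1/2}$, so its displacement on $[t,t+1]$ tends to zero.

Let $\mathcal K\subset\mathcal C$ be the compact set of vague limit points of $\sigma_t$. The map $\sigma\mapsto\bar g_\sigma$ is continuous on $\mathcal C$, locally uniformly in $x\in\mathbb C$, so $\bar{\mathcal D}$ is lower semicontinuous. Thus every $\sigma\in\mathcal K$ has $\bar g_\sigma=1$ and $\bar g_\sigma'=0$ on its support. Its mass is $\int\bar g_\sigma\,d\sigma=1$.

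Every iterate satisfies
$$\Delta=P_N\log r\le P_Nr-1=\int(g-1)\,d\rho_*\le Ch.\tag{5.3}$$
Hence $H(\sigma_t)\ge\delta/C$ for all $t$, and $\rho_*\notin\mathcal K$.

*Step 3: the limit points.* Let $\sigma\in\mathcal K$. Lemma 4.1, with nodes $\Theta$ and $\nu=dy/f_\sigma$, shows that $\sigma$ has finitely many support points, say $j$. So $\bar g_\sigma-1$ has at least $2j$ zeros. If $\Theta\subset\operatorname{supp}\sigma$, then $(f_*-f_\sigma)/\phi$ is a nonzero exponential sum with at most $j-1$ zeros, which is impossible.

We may therefore apply Lemma 4.1 to $F=f_*-f_\sigma$, with the atoms of $\sigma$ as nodes. It gives $\bar g_\sigma>1$ off the atoms and $\bar g_\sigma''>0$ at them. By Descartes' rule, the coefficients of $F/\phi$ change sign $2j$ times. At most $j$ of them are negative, so all atoms lie in $(\theta_1,\theta_k)$.

Let $z(\sigma)$ be the largest atom. If $\sigma^i\to\sigma$ in $\mathcal K$, the atoms of $\sigma^i$ approach those of $\sigma$, and strict convexity of $\bar g_{\sigma^i}$ allows only one near each. So $z(\sigma)$ and its weight are continuous on $\mathcal K$. By compactness there are $a,\gamma>0$ such that every $\sigma\in\mathcal K$ satisfies
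$$\sigma(\{z(\sigma)\})\ge\gamma,\qquad\bar g_\sigma''\ge4\gamma\ \text{ and }\ \bar g_\sigma\le1+\gamma\ \text{ within }2a\text{ of }z(\sigma).$$

*Step 4: contradiction.* For integers $i$, choose $\sigma^i\in\mathcal K$ with $\sup_{t\in[i,i+1]}d_{\rm BL}(\sigma_t,\sigma^i)\to0$. Put $z_i=z(\sigma^i)$ and $J_i=[z_i-a,z_i+a]$. Then $z_{i+1}-z_i\to0$.

For large $i$ and $t\in[i,i+1]$, we have $\bar g_{\sigma_t}''\ge3\gamma$ and $\bar g_{\sigma_t}\le1+2\gamma$ within $2a$ of $z_i$. Also $\bar g_{\sigma_t}'(z_i)\to0$. The backward flow is therefore contracting there. It carries $J_{i+1}$ into $J_i$ while staying within $2a$ of $z_i$. By (5.2),
$$\sup_{J_{i+1}}p_{i+1}\le e^{-\gamma}\sup_{J_i}p_i .$$
Hence $\int_{J_i}p_i\to0$. But this mass is at least $\gamma/2$ for large $i$. ∎

### 5.2. A gradient inequality uniform in the sample size

**Lemma 5.2.** *For a probability measure $\rho\in\mathcal C$ with $h\le c$,*
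$$|\operatorname{jet}(g-1)|\le C(\sqrt{\mathcal D}+h^{3/2}),\qquad\xi\le C(\sqrt{\mathcal D}+h^{3/2}+N^{-1/2}).\tag{5.4}$$
*For every $M$ there is $c_M>0$ such that $h^2\le M\Delta$ and $h\le c_M$ imply $\mathcal D\ge c_M\Delta^{3/2}$.*

*Proof.* Near $\theta_j$ we have $|g'(\theta_j)|\le|g'(z)|+Ch|z-\theta_j|$, and likewise for $g-1$. Average over a fixed neighborhood of $\theta_j$, which has mass at least $\pi_j/2$. Lemma 3.4 and $|\operatorname{jet}(g_*-1)|\le CN^{-1/2}$ give (5.4).

For small $\delta$, let $Q_j=[\theta_j-\delta,\theta_j+\delta]$, and let $Q_0$ be the complement of their union. By (5.3) and $\int(g-1)\,d\rho=0$,
$$\Delta\le\sum_j\{\pi_j-\rho(Q_j)\}\{g(\theta_j)-1\}+\sum_j\int_{Q_j}\{g(\theta_j)-g\}\,d\rho-\int_{Q_0}(g-1)\,d\rho .$$
On $Q_j$, the trapezoid rule gives
$$g(\theta_j)-g(z)=\tfrac12(\theta_j-z)\{g'(z)+g'(\theta_j)\}+O(h|z-\theta_j|^3).$$
Lemma 3.4 bounds $|\pi_j-\rho(Q_j)|$, $|\int_{Q_j}(z-\theta_j)\,d\rho|$ and $\rho(Q_0)$ by $C_\delta h$. It bounds $\int_{Q_j}(z-\theta_j)^2d\rho$ by $Ch$. Cauchy–Schwarz and (5.4) now give
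$$\Delta\le C\delta h^2+C_\delta\big(\sqrt{h\mathcal D}+h^{5/2}\big).$$
Choose $\delta$ and then $c_M$ small. We obtain $\Delta\le C\sqrt{h\mathcal D}$, which proves the claim. ∎

Let $\tau$ be a large constant, and apply Proposition 5.1 with $\delta=\tau^{-2}$. From now on, step $n\ge n_0$ occurs at time $t=\tau+\eta(n-n_0)$. Sequences are read as step functions of $t$, so that $\int E\,dt=\sum\eta E_n$.

While $\Delta\ge N^{-0.9}$, Lemma 3.1(d) gives $h^2\le6\Delta$. Lemmas 3.3 and 5.2 then show that each step increases $\Delta^{-1/2}$ by at least $c\eta$. Hence, for both substeps and all $t\ge\tau$,
$$\Delta\le C\max\{t^{-2},N^{-0.8}\},\qquad h\le C\max\{t^{-1},N^{-0.4}\}.\tag{5.5}$$
Since $\Delta\ge-N^{-0.9}$ always, for $\tau\le t\le N^{0.4}$ we also get
$$\int_t^\infty E\le Ct^{-2},\qquad\int_t^{N^{0.4}}(\sqrt E+\xi+N^{-1/2})\le C(t^{-1/2}+N^{-0.1}).\tag{5.6}$$
The second bound uses (5.4) and Cauchy–Schwarz on dyadic time intervals. The constants in (5.5) and (5.6) do not depend on $\tau$.

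## 6. Transport empties the tails

A *particle* is any point of $I$ followed under the maps $T_n$.

**Lemma 6.1.** *If $\tau$ is large, a particle that lies in $[-A,A]$ at some time in $[\tau,N^{0.4}]$ stays in $[-2A,2A]$ until time $N^{0.4}$.*

*Proof.* On $[A,2A]$, (4.1) and Lemma 3.2 give $g'\le C(\xi+N^{-1/2})$. By (5.6), the total outward motion there is less than $A/2$. Each step has length $o(1)$. The left side is symmetric. ∎

The next lemma says that the bulk cannot contract without pulling on the tails.

**Lemma 6.2 (Accumulated pull).** *For a large fixed $\tau$, and on each side,*
$$\int_\tau^tq\ge c\log t-C\qquad(\tau\le t\le N^{0.4}).$$

*Proof.* Write the measure at time $t$ as $\Psi_\#(W\rho_{n_0})$. One reaction step changes $W$ by at most $\eta\sqrt{E_n}$ in $L^1(\rho_{n_0})$. So (5.6) gives $\int|W-1|\,d\rho_{n_0}\le0.1$.

By Lemma 3.4 and (5.5), mass at least $0.9$ lies within $Ct^{-1/2}$ of $\Theta$ at time $t$. Also $\rho_{n_0}([-A,A])\ge0.9$. Therefore the points of $[-A,A]$ that $\Psi$ sends within $Ct^{-1/2}$ of $\Theta$ have $\rho_{n_0}$-mass at least $0.7$.

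Let $Z=\sup_{[-2A,2A]}|g''|$. By Lemma 6.1, each step multiplies the distance between two such points by at least $e^{-2\eta Z}$. So these points lie in $k$ intervals of length at most $Ct^{-1/2}\exp(2\int_\tau^tZ)$. By (5.1), this length is bounded below. Hence
$$\int_\tau^tZ\ge\tfrac14\log t-C .$$

By Lemma 3.2, the functions $(g-1)/h$ form a locally bounded family of entire functions. Montel's theorem and the identity theorem give, for every $\delta>0$,
$$Z\le\delta h+C_\delta\sup_{[A/2,A]}|g-1| .$$
By (5.5), we may choose $\delta$ so that $\delta\int_\tau^th\le\frac18\log t$. Now apply (4.2) and (5.6). ∎

**Proposition 6.3.** *For $e^{CR}\le t\le N^{0.4}$, every particle lies in $[-2A,2A]$.*

*Proof.* Put $t_0=e^R$, $t_1=e^{C_1R}$ and $t_2=e^{C_2R}$. Recall that $q\le C/t$. By Lemma 6.2, taking $C_1$ and then $C_2$ large makes $\int_{t_0}^{t_1}q$ and $\int_{t_1}^{t_2}q$ exceed any prescribed multiple of $R$.

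Let $t\in[t_0,t_2]$. By (3.3) and (3.2), both $r$ and $g$ are at most $1+CR/t$ on $I$, for both substeps. In particular $\mu\le C$. So (4.1) and Lemma 3.1(c) give
$$g'(x)\le-cq\mu(x)+C\xi+2e^{-R^{1.1}}\qquad(x\in I,\ x\ge A).\tag{6.1}$$
The last two terms have integral $o(1)$ over $[t_0,t_2]$.

Call a particle *stalled* when $g<1/8$ at its position $x$. By Lemma 3.1(b), the observations within $1/100$ of $x$ contribute less than $1/16$ to $g(x)$. Hence $\mu(x)\ge c$ unless the particle is stalled.

Consider a particle that is stalled for total time at most $R^3$ during $[t_0,t_1]$. The stalls remove at most $CR^3e^{-R}$ from $\int q$. By (6.1) and its reflection, the particle reaches $[-A,A]$ by time $t_1$. Lemma 6.1 then keeps it in $[-2A,2A]$.

Every other particle loses almost all its weight. By Lemma 3.3, a stalled step multiplies the weight by at most $1-3\eta/4$. All remaining steps in $[t_0,t_2]$ together multiply it by at most $e^{CR^2}$. So the mass outside $[-2A,2A]$ is at most $e^{-R^3/2}$ throughout $[t_1,t_2]$.

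On $I$ we have $f_*\ge e^{-R^2}$. For $t\in[t_1,t_2]$, (3.4) therefore gives
$$f_\rho/f_*\le1+Ce^{CR}/t_1+e^{R^2-R^3/2}=1+o(1)\quad\text{on }I,$$
provided $C_1$ is large. By Lemma 3.1(b), $g\ge\phi(1)-o(1)>1/8$ on $I$. Thus no particle is stalled during $[t_1,t_2]$. By (6.1), all particles reach $[-A,A]$ by time $t_2$, and Lemma 6.1 completes the proof. ∎

## 7. A barrier made of sampling noise

### 7.1. Fluctuations of the true score

For integers $i\ge2$, put
$$u_i(y)=e^{-i^2/2}\frac{\phi(y-\theta_k-i)}{f_*(y)},\qquad\zeta_i=\sqrt N(P_N-P)u_i=\sqrt Ne^{-i^2/2}\{g_*(\theta_k+i)-1\}.$$

**Lemma 7.1.** *Let $1\le M\le R/10$ be an integer. With probability at least $1-C/M-o(1)$, at least $cM$ indices $i\in(M,2M]$ have $\zeta_i\ge1$, and at least $cM$ have $\zeta_i\le-1$. Here $c$ and $C$ depend only on $\rho_*$.*

*Proof.* We have $f_*\ge\pi_k\phi(\cdot-\theta_k)$ everywhere, and $f_*\le\phi(\cdot-\theta_k)$ on $[\theta_k,\infty)$. Gaussian integration gives
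$$Pu_i=e^{-i^2/2},\qquad Pu_i^2\ge\tfrac12,\qquad Pu_iu_j\le Ce^{-(i-j)^2/2},\qquad Pu_i^3\le Ce^{3i^2/2}\le CN^{0.12}.\tag{7.1}$$
So Lyapunov's central limit theorem applies uniformly to the pairs $(\zeta_i,\zeta_j)$. For a Gaussian pair, the covariance of two indicators is at most the absolute correlation. Each count therefore has mean at least $2cM$ and variance at most $CM+o(1)M^2$. Apply Chebyshev's inequality. ∎

### 7.2. Proof of Theorem 2.2

Let $t\ge N^{0.4}$. Then $h\le CN^{-0.4}$, so $r\le2$ on $I$ and $\mu\le C$. By (4.1) and (5.4),
$$g'(x)\le2\{g_*'(x)+C_3N^{-1/2}+C\sqrt E\}_+\qquad(x\in I,\ x\ge A).$$

Take a large constant $M$. Outside a further event of probability $\varepsilon$, some $i\in(M,2M]$ has
$$g_*(\theta_k+i)\le1-e^{M^2/2}N^{-1/2}.$$
On the other hand, $g_*(2A)\ge1-CN^{-1/2}$. By the mean value theorem, $g_*'\le-(C_3+2)N^{-1/2}$ at a point in between. Put $b=\theta_k+2M+1$. Since $|g_*''|\le C_bN^{-1/2}$ on $[2A,b]$, there is an interval $J\subset[2A,b]$ of constant length on which $g_*'\le-(C_3+1)N^{-1/2}$. On $J$,
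$$g'\le2\{C\sqrt E-N^{-1/2}\}_+\le C\sqrt N\,E .$$

By (5.6), the total outward motion of a particle inside $J$, over all times $t\ge N^{0.4}$, is at most $C\sqrt N\,N^{-0.8}=o(1)$. Steps have length $o(1)$, so no particle crosses $J$. The left side is symmetric, and we enlarge $b$ to serve both sides. Together with Proposition 6.3, this proves (i).

For $t\ge N^{0.4}$, put $u=f_\rho/f_*-1$. By (3.4), $u=o(1)$ on $I$. Also $Pu=0$ and $Pu^2\ge H^2$. Lemma 3.1(a) and (3.4) give
$$\Delta\ge-P_Nu+\tfrac14P_Nu^2\ge-CN^{-1/2}H+\tfrac15H^2\ge\tfrac18H^2-C/N .\tag{7.2}$$
Since $\Delta$ is nonincreasing, this proves (iii).

By (7.2), $h^2\le C\Delta$ while $\Delta\ge1/N$. The argument for (5.5) therefore continues, and gives $\Delta\le\max\{Ct^{-2},1/N\}$. With (5.5) and (7.2), this proves (ii) for $n\ge n_0$. For $n<n_0$, use $H\le\sqrt2$. The exceptional probability is at most $3\varepsilon$, and $\varepsilon$ is arbitrary. ∎

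### 7.3. Proof of Proposition 2.3

The NPMLE lies in $\mathcal C$ and satisfies $g_{\widehat\rho}\le1$ on $\mathbb R$ (Lindsay, 1983). Lemma 3.1(d) gives $H=H(\widehat\rho)\le N^{-0.45}$. Put $r=r_{\widehat\rho}$ and
$$M=\lfloor R/100\rfloor,\qquad S=\{i\in(M,2M]:\zeta_i\ge1\},\qquad u=\sum_{i\in S}u_i .$$
By Lemma 7.1 we may assume $|S|\ge cM$. By (7.1), $Pu^2\le C|S|$. Also
$$P_N[u(1-r)]=\sum_{i\in S}e^{-i^2/2}(g_*-g_{\widehat\rho})(\theta_k+i)\ge|S|/\sqrt N .$$

We transfer these two bounds between $P$ and $P_N$. The Fourier transform of $f_{\widehat\rho}-f_*$ is at most $2\min\{H,e^{-\omega^2/2}\}$ in modulus. So this difference and its derivative are uniformly $O(\sqrt H)$. By Lemma 3.2,
$$|1-r|+|r'|\le Ce^{C|y|}\min\{1,N^{-0.2}e^{y^2/2}\}\le CN^{-0.02}e^{y^2/20+C|y|}.$$
Moreover, $u+|u'|\le CM^2e^{2M|y|}$. With our choice of $M$, Lemma 3.1(a) gives
$$(P_N-P)u^2=o(1),\qquad(P_N-P)[u(1-r)]=o(N^{-1/2}).$$
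By Cauchy–Schwarz, both $P_N(1-r)_+^2$ and $P(1-r)_+^2$ are at least $c|S|/N$, with $c$ depending only on $\rho_*$.

Finally, $P_Nr=\int g_{\widehat\rho}\,d\rho_*\le1$. Hence
$$L(\rho_*)-L^*\ge P_N(r-1-\log r)\ge\tfrac12P_N(1-r)_+^2,\qquad H^2=P(r^{-1/2}-1)^2\ge\tfrac14P(1-r)_+^2 .$$
Since $\varepsilon$ is arbitrary, the proposition follows. ∎

### 7.4. Proof of Proposition 2.4

Here $g_*''(0)=P_Ny^2-1$. Suppose this is negative. After discarding an event of probability $\varepsilon$, we have $g_*''(0)\le-2\gamma N^{-1/2}$ for a constant $\gamma>0$. By Lemma 3.2, there is a small constant $A$ with $g_*''\le-\gamma N^{-1/2}$ on $[-3A,3A]$. We use this $A$ in Sections 4 and 6. At time $N^{0.4}$, all particles lie in $[-2A,2A]$.

The space $\mathcal S$ now consists of the affine functions, and $\phi*s=s$ on it. So the slope of $w$ is $g'(0)-g_*'(0)+O(h^2)$. Also $\mu=1+O(h)$ on $[2A,3A]$. For $t\ge N^{0.4}$ and $x$ in this interval, (4.4) and (5.4) give
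$$g'(x)\le2\{g_*'(x)-g_*'(0)+C\sqrt E+CN^{-0.6}\}_+\le2\{C\sqrt E-\gamma AN^{-1/2}\}_+ .$$
The barrier argument and its reflection show that $\operatorname{supp}\rho_\infty\subset[-3A,3A]$.

Put $u=f_{\rho_\infty}/\phi-1$. Theorem 2.2(ii) and (3.4) give $|u|+|u'|\le CN^{-1/2}e^{C|y|}$. Since $r=1-u+O(u^2)$ on $I$, Lemma 3.1(a) gives
$$g_{\rho_\infty}=g_*-\phi*u+O(1/N)$$
on compact subsets of $\mathbb C$. The function $\phi*u(x)=\int e^{xz}\rho_\infty(dz)-1$ is convex. So $g_{\rho_\infty}''<0$ on $[-3A,3A]$.

By Wang et al. (2026, Theorem 2.1), $g_{\rho_\infty}'$ vanishes on the support of $\rho_\infty$. That support is therefore a single point $z$, and $0=g_{\rho_\infty}'(z)=\bar X-z$. ∎

## 8. Consequences and the role of the initial support

Full support cannot be weakened to support on the convex hull of the data. Take $\eta\le\eta_0$ and start from $\mathcal N(0,s^2)$. By Wang et al. (2026), the limit is the NPMLE. Now condition the initial measure on $I$. This removes mass only $N^{-1/s^2+o_P(1)}$, and the support still contains every atom of the NPMLE. Yet by Theorem 2.1, the limit is not the NPMLE with probability tending to one.

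Transport is responsible. From the same conditioned measure, the pure Fisher–Rao flow does reach the optimal likelihood (Fan et al., 2023, Section 3.2.1). Wang et al. show that removing the reaction step can destroy global optimality. Here, adding the transport step destroys it and improves the statistical error.

The likelihood gap is small per observation, but it diverges on the scale of the total log-likelihood. By Theorem 2.2(iii), the likelihood ratio statistic against $\rho_*$ computed by WFR descent is bounded above in probability. By Proposition 2.3, the exact statistic diverges.

The results have three limits. The constants depend on $\rho_*$ and are not explicit. The step size must tend to zero, because our bound on the tail score early in the run is only $e^{CR}$. The zero counting is specific to finite mixtures on the line. Constant step sizes, continuous mixing measures and higher dimensions remain open.
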